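\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\FN}{\textsf{FN}}
\newcommand{\RN}{\textsf{RN}}

\title{Newton Method with a Frozen Norm: Optimal Global Rates up to
$\cO(k^{-7/2})$ under H\"older Continuity in Local Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex functions whose Hessian ($p=2$) or third derivative ($p=3$) is
$\nu$-H\"older continuous in local Hessian norms. Hanzely, Abdukhakimov and
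Tak\'a\v{c} proved the global rate $\cO(k^{-(p+\nu-1)})$ for this class, which
is $\cO(k^{-3})$ at best. We prove that a parameter-free, affine-invariant
accelerated Newton method converges as $\cO(k^{-7/2})$ for $p=3$ and as
$\cO(k^{-2})$ for $p=2$, for every $\nu\in[0,1]$. The guarantee needs no bound on
the change of the Hessian, and it depends on the initial distance to the solution
instead of the diameter of the level set. In these parameters both rates are
optimal, even among randomized methods that use derivatives of all orders. We
also sharpen the guarantee of the original stepsize schedule.
\end{abstract}

\section{Introduction}

The iterates of the Newton method do not depend on the choice of coordinates, so
it is natural to measure smoothness in the norms defined by the Hessian itself.
This idea underlies the theory of self-concordance \citep{nn94}. Under a
Lipschitz condition on the Hessian in these local norms, \citet{aicn} found a
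stepsize with global rate $\cO(k^{-2})$. \citet{hat} then treated a
$\nu$-H\"older derivative of order $p\in\{2,3\}$ with constant $M$. Their main
result (Theorem~4 in the arXiv version, whose numbering we use) states that the
Root Newton schedule \RN{} satisfies
\begin{equation}\label{eq:old}
 f(x^k)-f_*=\cO\left(\frac{MD^q}{k^{q-1}}\right),\qquad q=p+\nu\in[2,4],
\end{equation}
up to an exponentially decaying term. Here $D$ is the diameter of the initial
level set in local norms. The hidden constant depends on an additional bound
$\gamma$ on the change of the Hessian between iterates (their Assumption~1).

If smoothness is measured in a fixed Euclidean norm, the optimal rate is much
faster, namely $k^{-(3q-2)/2}$, or $k^{-5}$ for $q=4$
\citep{ass19,carmon22,kg22}. The accelerated methods that attain it rely on a
potential function built from one fixed norm, whereas local norms can change
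greatly over the level set. This leads to the following question.
\begin{quote}
\emph{Can the rate $\cO(k^{-3})$ be improved under H\"older continuity in local
norms, and how far?}
\end{quote}
We show that, in terms of the initial distance to the solution, the best possible
rate is $k^{-r_p}$, where
\[
 r_p=\frac{3p-2}{2},\qquad\text{that is,}\qquad r_2=2,\quad r_3=\frac72 .
\]
The exponent does not depend on $\nu$. For $q=4$ it lies strictly between the
exponent $3$ of \eqref{eq:old} and the Euclidean exponent $5$.

\subsection{Notation}
Throughout, $f:\R^d\to\R$ is convex and $p$ times continuously differentiable,
has positive definite Hessians, and has a minimizer $x^*\ne x^0$. We write
$f_*=f(x^*)$ and $f_k=f(x^k)-f_*$. The local norms are
\[
 \|h\|_x=\la\nabla^2f(x)h,h\ra^{1/2},\qquad
 \|g\|_x^*=\la g,[\nabla^2f(x)]^{-1}g\ra^{1/2}.
\]
For a symmetric $j$-linear form $T$, we let $\|T\|_x$ be its operator norm with
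respect to $\|\cdot\|_x$. It equals $\max_{\|h\|_x\le1}|T[h]^j|$. A norm without a
subscript is Euclidean. With $\mathcal Q=\{x:f(x)\le f(x^0)\}$, set
\[
 R=\|x^0-x^*\|_{x^0},\qquad D=\sup_{x,y\in\mathcal Q}\|x-y\|_x,
 \qquad\text{so that } R\le D.
\]
The letters $c,C$ denote positive absolute constants that may change from line to
line.

\subsection{Freezing the norm}
A H\"older condition in local norms compares every point with $x^0$, and it does
so in the norm of $x^0$. In that single norm, it therefore bounds the $p$-th
derivative on a whole ball of radius $\cO(R)$. For $p=3$ the Hessian is thus
Lipschitz on this ball, however much it varies there. An accelerated method that
stays in the ball can work in the frozen norm $\|\cdot\|_{x^0}$ and needs no
stability of the Hessian.

This argument keeps a bound on $\nabla^pf$ and discards its continuity. Our lower
bound shows that nothing is lost in the worst case. Away from $x^0$, one can add
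enough curvature to make the local continuity requirement hold, yet too little to
help the algorithm.

\section{Contributions}
Table~\ref{tab} compares the guarantees. We prove the following.
\begin{itemize}
\item \textbf{Rates beyond $\cO(k^{-3})$:}\\
The method \FN{} (Algorithm~\ref{alg}) satisfies
$f_k=\cO(\max\{MR^q,R^2\}/k^{r_p})$ (Theorem~\ref{th:main}). This improves the
exponent of \eqref{eq:old} for every $(p,\nu)\ne(2,1)$, replaces $D$ by $R$, and
removes $\gamma$. The method needs no problem parameters. An iteration uses one
Hessian and, in the amortized sense, two regularized Newton systems.

\item \textbf{A matching lower bound:}\\
For every $(p,\nu)$, no method can improve this bound by more than a constant
factor uniformly in $M$, $R$ and $k$ (Theorem~\ref{th:lower}).

\item \textbf{Sharper guarantees for stepsize schedules:}\\
For $p=3$, \RN{} and the Newton method with exact linesearch satisfy
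\eqref{eq:old} without $\gamma$. After a short initial phase they converge
linearly, with an absolute contraction factor (Theorem~\ref{th:rn}). No monotone
schedule without a linesearch improves the exponent of \eqref{eq:old} uniformly
(Proposition~\ref{pr:safe}).

\item \textbf{A shorter global phase:}\\
For $q=4$ and $M=1$, the region of quadratic convergence can be reached in
$\tilde\cO(R^{8/11})$ iterations (Corollary~\ref{co:phase}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Global guarantees under H\"older continuity in local norms, for
$MR^{q-2}\ge1$ and up to constant factors. The lower bound holds in the range
stated in Theorem~\ref{th:lower}.}\label{tab}
\smallskip
\begin{tabular}{lcccl}
\toprule
Method & $p=2$ & $p=3$ & Needs $\gamma$ & Reference\\
\midrule
\textsf{AICN} ($\nu=1$) & $MD^3/k^2$ & -- & no & \citet{aicn}\\
\RN{} & $MD^q/k^{1+\nu}$ & $MD^q/k^{2+\nu}$ & yes & \citet{hat}\\
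\FN{} & $MR^q/k^{2}$ & $MR^q/k^{7/2}$ & no & Theorem~\ref{th:main}\\
Lower bound & $MR^q/k^{2}$ & $MR^q/k^{7/2}$ & -- & Theorem~\ref{th:lower}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Most relevant literature}
The problem class comes from \citet{hat}, who build on \citet{aicn} and
\citet{dmn24}. To our knowledge, $\cO(k^{-3})$ was the best rate of the form
\eqref{eq:old} for this class. For $p=3$ the functions are self-concordant, so
the path-following scheme of \citet{dn24} also applies. We compare with it in
Section~\ref{sec:conv}.

The acceleration mechanism we use is not new. It is the framework of
\citet{ms13}, with the momentum damping and the search on the regularization
parameter due to \citet{carmon22}. \citet{agafonov26} analyze nearly the same
scheme under a generalized Euclidean smoothness condition. Like them, we count
iterations by comparing the regularization with a moving threshold. We start each
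search from half of the last accepted value, in the manner of \citet{np06}. A
fixed Hessian serves as a metric in \citet{ball20}, on balls where the Hessian is
stable. What we add on the side of upper bounds is that the local H\"older
condition permits a frozen norm globally, with no stability.

Our lower bound uses the chain functions of \citet{nesterov18} and \citet{ass19},
together with flat links and random rotations as in \citet{ws16}. Hiding a hard
function from distant queries behind a maximum is also a known device
\citep{bubeck19}. These Euclidean constructions do not by themselves give an
exponent below $(3q-2)/2$. The new step is to hide the chain from a neighborhood
of the starting point and to add curvature away from that point. This places a
chain of smoothness order $p$ inside the class of order $p+\nu$.

\section{Simple accelerated scheme}

\subsection{H\"older continuity}
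We use Definition~1 of \citet{hat}. As in their proofs, the operator norm is the
local one.
\begin{definition}\label{def}
Let $p\in\{2,3\}$, $\nu\in[0,1]$, $q=p+\nu$ and $M>0$. We write
$f\in\mathcal F_{p,\nu}(M)$ if
\begin{equation}\label{eq:holder}
 \|\nabla^pf(y)-\nabla^pf(x)\|_x\le M\|y-x\|_x^\nu
 \qquad\text{for all }x,y\in\R^d.
\end{equation}
\end{definition}
The difficulty of a problem is measured by the scale-free number
\[
 \Gamma=\max\{1,MR^{q-2}\}.
\]
The first claim below is a form of Lemma~1 of \citet{hat}. The second one
justifies freezing the norm.
\begin{lemma}\label{le:freeze}
Let $f\in\mathcal F_{p,\nu}(M)$. If $p=3$, then
$\|\nabla^3f(x)\|_x\le2M^{1/(1+\nu)}$ for all $x$. For both values of $p$,
\[
 \|\nabla^pf(z)\|_{x^0}\le8\Gamma R^{2-p}
 \qquad\text{whenever }\|z-x^0\|_{x^0}\le6R.
\]
\end{lemma}

\subsection{One-step decrease}
A Newton stepsize amounts to regularizing by a multiple of the current Hessian.
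Algorithm~\ref{alg} regularizes by a multiple of the initial Hessian and adds
momentum. It remains affine-invariant.

\begin{algorithm}[h]
\caption{\FN{}: accelerated Newton method with a frozen norm}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0\in\R^d$. Set $B=\nabla^2f(x^0)$, $v^0=x^0$, $A_0=0$,
$\mu_0=1$.
\For{$k=0,1,2,\dots$}
 \State let $a_k>0$ solve $\mu_ka_k^2=A_k+a_k$, and set
 $y^k=(A_kx^k+a_kv^k)/(A_k+a_k)$
 \For{$j_k=0,1,2,\dots$}
  \State $\lambda_k=2^{j_k}\mu_k$,\quad
  $h^k=-[\nabla^2f(y^k)+\lambda_kB]^{-1}\nabla f(y^k)$,\quad $z^k=y^k+h^k$
  \State \textbf{break} if
  $\|\nabla f(z^k)+\lambda_kBh^k\|_{x^0}^*\le\frac{\lambda_k}2\|h^k\|_{x^0}$
 \EndFor
 \State $\eta_k=2^{-j_k}$,\quad $A_{k+1}=A_k+\eta_ka_k$,\quad
 $v^{k+1}=v^k-\eta_ka_kB^{-1}\nabla f(z^k)$
 \State let $x^{k+1}$ minimize $f$ over $\{x^k,z^k\}$, and set
 $\mu_{k+1}=\lambda_k/2$
\EndFor
\end{algorithmic}
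\end{algorithm}

The inner loop terminates. Indeed, the vector in its test equals
$\nabla f(z^k)-\nabla f(y^k)-\nabla^2f(y^k)h^k=o(\|h^k\|)$, and $h^k\to0$ as
$\lambda_k\to\infty$. The next lemma is the potential inequality of
\citet{carmon22}. It uses only convexity.

\begin{lemma}\label{le:pot}
The quantity $\Phi_k=A_kf_k+\frac12\|v^k-x^*\|_{x^0}^2$ satisfies
$\Phi_{k+1}\le\Phi_k-\frac38(\mu_ka_k)^2\|h^k\|_{x^0}^2$. Consequently,
\begin{equation}\label{eq:pot}
 A_kf_k\le\frac{R^2}2,\qquad\|v^k-x^*\|_{x^0}\le R,\qquad
 \sum_{i\ge0}(\mu_ia_i)^2\|h^i\|_{x^0}^2\le\frac{4R^2}3 .
\end{equation}
\end{lemma}

These bounds keep the iterates, and the last rejected trial point of each search,
inside the ball of Lemma~\ref{le:freeze}. As a result the regularization cannot
be large too often.

\begin{lemma}\label{le:reg}
Let $f\in\mathcal F_{p,\nu}(M)$ and $\Lambda=40\Gamma$. Then $\lambda_k\le\Lambda$
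for all $k$. If $p=3$, then also
\[
 \sum_{k:\,j_k\ge1}\mu_kA_k\lambda_k^2\le\Lambda^2 .
\]
\end{lemma}

\section{Convergence guarantees of \FN{}}\label{sec:conv}

\begin{theorem}\label{th:main}
Let $f\in\mathcal F_{p,\nu}(M)$. For every $k\ge1$, Algorithm~\ref{alg} satisfies
\[
 f(x^k)-f_*\le20\max\{MR^q,R^2\}\left(\frac{32}k\right)^{r_p},
 \qquad r_2=2,\quad r_3=\frac72 .
\]
The first $k$ iterations use $k$ Hessians and solve at most $2k+\log_2(20\Gamma)$
regularized Newton systems.
\end{theorem}

The method does not know $(p,\nu,M)$, so the bound holds for all valid triples at
once. If $MD^{q-2}\ge1$, the bound is $\cO(MD^q/k^{r_p})$, which compares
directly with \eqref{eq:old}. If $p=3$ and $MD^{q-2}<1$, the problem is easy: by
Theorem~\ref{th:rn} below, \RN{} converges linearly after $\cO(1)$ steps.

For $p=3$, Lemma~\ref{le:freeze} says that $f$ is self-concordant with parameter
$\kappa=M^{1/(q-2)}$. The damped Newton method then has the region of quadratic
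convergence $\{x:\kappa\|\nabla f(x)\|_x^*\le1/2\}$, in the terminology of
\citet{dn24}. Theorem~\ref{th:main} shortens the way to this region.

\begin{corollary}\label{co:phase}
Let $f\in\mathcal F_{3,\nu}(M)$, and let $M$ and a number
$\hat R\ge\max\{2,\kappa R\}$ be known. Then \FN{}, followed by the
path-following scheme of \citet{dn24}, reaches the region of quadratic
convergence in $\cO(\hat R^{2q/11}\sqrt{\log\hat R})$ iterations.
\end{corollary}

The same combination with \eqref{eq:old} in place of Theorem~\ref{th:main} gives
$\tilde\cO((\kappa D)^{q/(q+1)})$. For $q=4$, the exponent thus drops from $4/5$
to $8/11$.

\section{Matching lower bound}

Consider a possibly randomized method that starts from $x^0=0$, makes $k$
adaptive queries, and outputs a point $\hat x$. A query at $x$ returns $f(x)$ and
all derivatives of $f$ at $x$.

\begin{theorem}\label{th:lower}
There are absolute constants $c,C>0$ with the following property. Let
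$p\in\{2,3\}$, $\nu\in[0,1]$, $k\ge1$ and $d\ge Ck^5$, and let $M,\bar R>0$
satisfy
\begin{equation}\label{eq:range}
 M\bar R^{q-2}\ge Ck^{r_p+3\nu/q}.
\end{equation}
For every method as above, there is a strongly convex $C^\infty$ function
$f\in\mathcal F_{p,\nu}(M)$ with
$\mathcal Q\subseteq\{x:\|x-x^0\|_{x^0}\le\bar R\}$, and hence $R\le\bar R$, such
that
\[
 f(\hat x)-f_*\ge c\,\frac{M\bar R^q}{k^{r_p}}
 \qquad\text{with probability at least }\tfrac12 .
\]
\end{theorem}

In particular, no method guarantees $\cO(MR^4/k^5)$ for Lipschitz third
derivatives in local norms.

The theorem has two limits. First, it covers only the range \eqref{eq:range}.
Some restriction on $k$ is unavoidable, since convergence eventually becomes
faster than any power of $k$, but we do not claim that this range is the largest
possible. Second, $D$ is much larger than $R$ for our hard functions. Whether an
exponent above $7/2$ is possible in terms of $D$ remains open.

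\section{Global linear convergence of stepsize schedules}

We now return to steps along the Newton direction. With
$g_k=\|\nabla f(x^k)\|_{x^k}^*$, the schedule \RN{} of \citet{hat} is
\[
 x^{k+1}=x^k-\alpha_k[\nabla^2f(x^k)]^{-1}\nabla f(x^k),\qquad
 \alpha_k=\frac1{1+(9Mg_k^{q-2})^{1/(q-1)}}.
\]
Freezing a norm helps here too, although only in the analysis. If we freeze it at
a point of low curvature between $x$ and $x^*$, we obtain a lower bound on the
gradient that does not involve $D$.

\begin{lemma}\label{le:growth}
Let $f\in\mathcal F_{3,\nu}(1)$ and $\Delta=f(x)-f_*$. Then
$\|\nabla f(x)\|_x^*\ge\frac14\min\{\Delta^{1/2},\Delta^{(6-q)/8}\}$.
\end{lemma}

\begin{theorem}\label{th:rn}
Let $f\in\mathcal F_{3,\nu}(M)$ and $\kappa=M^{1/(q-2)}$. The iterates of \RN{},
and those of the Newton method with exact linesearch, satisfy
\[
 f_k\le\frac{CMD^q}{k^{q-1}}+f_0e^{-ck}\qquad\text{for all }k\ge1.
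\]
Moreover, there is an index
\[
 k_0\le C\min\left\{(\kappa D)^{\frac{(q+4)(q-2)}{(q+2)(q-1)}},\
 (\kappa^2f_0)^{\frac{(q+4)(q-2)}{8(q-1)}}\right\}
\]
such that $\kappa^2f_{k_0}<1$ and $f_{k+1}\le(1-\frac1{672})f_k$ for all
$k\ge k_0$.
\end{theorem}

For $q=4$ this gives $k_0=\cO((\kappa D)^{8/9})$, whereas \eqref{eq:old} needs
order $(\kappa D)^{4/3}$ steps to certify the same accuracy. The exponent $q-1$
itself cannot be improved for \RN{}, so Theorem~\ref{th:main} does require a
different method.

\begin{proposition}\label{pr:safe}
Let $q>2$. Suppose that a deterministic rule chooses the Newton stepsize
$\alpha_k$ from the values and derivatives of $f$ at $x^0,\dots,x^k$, and that it
never increases $f$ on $\mathcal F_{p,\nu}(M)$. Then for every $k\ge1$ there is a
starting point for $f(x)=x^2/2$ such that $f_k\ge cMD^q/k^{q-1}$.
\end{proposition}

\appendix
\part*{Appendix}

\section{Analysis of \FN{}}
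The algorithm and the assumptions are affine-invariant. In this section we choose
coordinates in which $B=I$, so that $\|\cdot\|_{x^0}=\|\cdot\|$.

\subsection{Proof of Lemma~\ref{le:freeze}}
Let $p=3$, $\|h\|_x=1$ and $t>0$. Convexity and \eqref{eq:holder} give
\[
 0\le\nabla^2f(x\pm th)[h]^2\le1\pm t\nabla^3f(x)[h]^3+Mt^{1+\nu}.
\]
The choice $t=M^{-1/(1+\nu)}$ proves the first claim. For $\|z-x^0\|\le6R$, we
apply \eqref{eq:holder} at $x=x^0$ and get
\[
 R\|\nabla^3f(z)\|\le2(MR^{1+\nu})^{1/(1+\nu)}+6MR^{1+\nu}\le8\Gamma .
\]
For $p=2$, the same step gives $\|\nabla^2f(z)\|\le1+6MR^\nu\le8\Gamma$. \qed

\subsection{Proof of Lemma~\ref{le:pot}}
We drop the index $k$ from the quantities of the algorithm and write
$g=\nabla f(z)$. Squaring the acceptance test gives
\begin{equation}\label{eq:ms}
 \la g,h\ra\le-\frac{\|g\|^2}{2\lambda}-\frac{3\lambda}8\|h\|^2 .
\end{equation}
Since $A(z-x)+a(z-x^*)=(A+a)h+a(v-x^*)$, convexity implies
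\[
 (A+a)(f(z)-f_*)\le Af_k+(A+a)\la g,h\ra+a\la g,v-x^*\ra .
\]
We have $A_{k+1}=(1-\eta)A+\eta(A+a)$ and $f(x^{k+1})=\min\{f(x),f(z)\}$.
Therefore
\[
 A_{k+1}f_{k+1}\le Af_k+\eta(A+a)\la g,h\ra+\eta a\la g,v-x^*\ra .
\]
Adding the expansion of $\frac12\|v-\eta ag-x^*\|^2$ yields
\[
 \Phi_{k+1}\le\Phi_k+\eta(A+a)\la g,h\ra+\tfrac12\eta^2a^2\|g\|^2 .
\]
Now $A+a=\mu a^2$ and $\eta=\mu/\lambda$. Hence $\eta(A+a)/\lambda=\eta^2a^2$ and
$\eta(A+a)\lambda=(\mu a)^2$, and \eqref{eq:ms} gives the claimed decrease. The
bounds \eqref{eq:pot} follow from $\Phi_0=R^2/2$. \qed

\subsection{Proof of Lemma~\ref{le:reg}}
Since $\mu_ka_k=(A_k+a_k)/a_k\ge1$, the bounds \eqref{eq:pot} give
$\|h^k\|\le\mu_ka_k\|h^k\|\le2R/\sqrt3$. Moreover,
\[
 z^k=\frac{A_kx^k+a_k(v^k+\mu_ka_kh^k)}{A_k+a_k}.
\]
Both $v^k$ and $v^k+\mu_ka_kh^k$ lie within $(1+2/\sqrt3)R$ of $x^*$. By
induction, so do $x^k$, $y^k$ and $z^k$.

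Suppose that $j_k\ge1$, and let $h'$ be the rejected step with parameter
$\lambda_k/2$. Diagonalizing $\nabla^2f(y^k)$ shows that $\|h'\|\le2\|h^k\|$. The
segment $[y^k,y^k+h']$ therefore lies within $(2+6/\sqrt3)R<6R$ of $x^0$, and
Lemma~\ref{le:freeze} applies on it. Rejection means that
\[
 \frac{\lambda_k}4\|h'\|<
 \left\|\int_0^1\big(\nabla^2f(y^k+th')-\nabla^2f(y^k)\big)h'\,dt\right\| .
\]
For $p=2$, both Hessians lie between $0$ and $8\Gamma I$. The right side is then
at most $8\Gamma\|h'\|$, so $\lambda_k<32\Gamma$. For $p=3$, the right side is at
most $4\Gamma\|h'\|^2/R$, so
\begin{equation}\label{eq:move}
 \lambda_k\le32\Gamma\|h^k\|/R\le64\Gamma/\sqrt3<\Lambda .
\end{equation}
If $j_k=0$, then $\lambda_k=\lambda_{k-1}/2$, or $\lambda_k=1$ when $k=0$. Thus
$\lambda_k\le\Lambda$ for all $k$.

Finally, let $p=3$. We have $\mu_kA_k\le(\mu_ka_k)^2$, so \eqref{eq:move} and
\eqref{eq:pot} bound the sum in the lemma by $\frac43(32\Gamma)^2\le\Lambda^2$.
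\qed

\subsection{Proof of Theorem~\ref{th:main}}
Fix $K\ge1$. Since $\mu_{k+1}=2^{j_k-1}\mu_k$, the number of systems solved in $K$
iterations is
\[
 \sum_{k<K}(1+j_k)=2K+\log_2\mu_K\le2K+\log_2(20\Gamma).
\]
Hessians are evaluated only at $y^0=x^0,y^1,\dots,y^{K-1}$.

Define the increasing sequence $T_k=(\Lambda A_k)^{1/r_p}$. We will show that
$K\le32T_K$. The theorem then follows, because \eqref{eq:pot} gives
$f_K\le\Lambda R^2/(2T_K^{r_p})$.

We have $A_1=1/\lambda_0$, so $T_1\ge1$ and $\mu_1A_1=1/2$. Since
$a_k\ge\sqrt{A_k/\mu_k}$,
\begin{equation}\label{eq:grow}
 A_{k+1}\ge A_k+\tfrac12\sqrt{A_k/\mu_k}\qquad\text{whenever }j_k\le1 .
\end{equation}
Below, $k$ ranges over $1,\dots,K-1$.

\paragraph{Case $p=2$.}
If $j_k\le1$, then \eqref{eq:grow} and $\mu_k\le\Lambda$ give
$T_{k+1}^2\ge T_k^2+T_k/2\ge(T_k+1/5)^2$. The number $m$ of such indices is thus
at most $5(T_K-T_1)$. Also,
\[
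 \sum_k(j_k-1)=\log_2\frac{\lambda_{K-1}}{\lambda_0}\le2\log_2T_1\le3(T_1-1).
\]
Hence at most $m+3(T_1-1)$ indices have $j_k\ge2$. It follows that
$K-1\le2m+3(T_1-1)\le10(T_K-1)$.

\paragraph{Case $p=3$.}
Set
\[
 \ell_k=\log_2\frac{\mu_kA_k}{T_k^2},\qquad
 b_k=2^{3\ell_k+2j_k}=\frac{T_k\,\mu_kA_k\lambda_k^2}{\Lambda^2},\qquad
 P=\{k:j_k\le1,\ \ell_k<1\}.
\]
Lemma~\ref{le:reg} gives $\sum_{k:j_k\ge1}b_k\le T_K$. For $k\in P$ we have
$\mu_kA_k<2T_k^2$, so \eqref{eq:grow} gives $A_{k+1}\ge A_k(1+\frac1{3T_k})$.
The inequality $(1+t)^{2/7}\ge1+\frac27\cdot\frac t{1+t}$ then yields
$T_{k+1}\ge T_k+\frac1{14}$. Thus $|P|\le14(T_K-1)$.

We bound $\xi_k=1+|\ell_k+j_k-1|-|\ell_k|$ in five cases, which cover all
possibilities.
\begin{itemize}
\item If $k\in P$, then $\xi_k\le2$.
\item If $j_k=0$ and $\ell_k\ge1$, then $\xi_k=0$.
\item If $j_k=1$ and $\ell_k\ge1$, then $\xi_k=1\le b_k$.
\item If $j_k\ge2$ and $\ell_k+j_k\le1$, then $\xi_k=2-j_k\le0$.
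\item If $j_k\ge2$ and $\ell_k+j_k>1$, then
$\xi_k=\ell_k+j_k-|\ell_k|\le2\ell_k+j_k\le3\ell_k+2j_k\le b_k$.
\end{itemize}
Therefore $\sum_k\xi_k\le28(T_K-1)+T_K$.

Since $A_k/T_k^2=T_k^{3/2}/\Lambda$, we have
$\ell_{k+1}=\ell_k+j_k-1+\frac32\log_2(T_{k+1}/T_k)$, and hence
\[
 1\le\xi_k+|\ell_k|-|\ell_{k+1}|+\tfrac32\log_2(T_{k+1}/T_k).
\]
We sum over $k$ and use $|\ell_1|=1+2\log_2T_1$ to obtain
\[
 K-1\le28(T_K-1)+T_K+1+2\log_2T_K\le32T_K-30 .
\]
This proves $K\le32T_K$. \qed

\subsection{Proof of Corollary~\ref{co:phase}}
Replacing $f$ by $\kappa^2f$ changes $(M,R,D)$ to $(1,\kappa R,\kappa D)$. We may
thus assume that $M=1$, and then $\|\nabla^3f(x)\|_x\le2$ for all $x$.

For such functions we use two facts from \citet[Theorem~6 and
inequality~(9)]{dn24}. Let $\Delta=f(x)-f_*$, and let $D_x$ be the diameter of
$\{y:f(y)\le f(x)\}$ in the norm $\|\cdot\|_x$. First, their scheme started at $x$
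finds a point $y$ with $\|\nabla f(y)\|_y^*\le1/2$ in
\[
 \cO\left(1+\sqrt{\Delta\log\big(2+D_x(1+\Delta)\big)}\right)
\]
iterations. Second, $f(y)-f_*\ge t-\ln(1+t)$ for every $y$, where
$t=\|y-x^*\|_{x^*}$.

The second fact gives $t=\cO(1+\Delta)$ on the level set. There,
\eqref{eq:holder} gives $\nabla^2f(y)\preceq(1+2t+t^{1+\nu})\nabla^2f(x^*)$. Hence
$D_x=\cO((1+\Delta)^2)$.

Let $x$ be the iterate of \FN{} after $\lceil\hat R^{2q/11}\rceil$ steps.
Theorem~\ref{th:main} gives $\Delta=\cO(\hat R^{4q/11})$, and the first fact
completes the proof. \qed

\section{Proof of Theorem~\ref{th:lower}}
The map $f\mapsto s^2f(\cdot/s)$ multiplies $M$ by $s^{2-q}$, local distances by
$s$, and function values by $s^2$. We may therefore assume that $\bar R=8$.

\paragraph{Construction.}
Fix a convex $C^\infty$ function $\sigma:\R\to\R$ with $\sigma(t)=\max\{t,0\}$ for
$|t|\ge1$, for example a mollification of $\max\{t,0\}$ by an even kernel. Then
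$\sigma(t)\ge\max\{t,0\}$ and $0\le\sigma'\le1$, and each higher derivative is
bounded. Let $S=M/C_1$, where the absolute constant $C_1$ is chosen below, and set
\[
 n=k+1,\qquad\delta=\frac1{16n^{3/2}},\qquad w=n\delta=\frac1{16\sqrt n},\qquad
 E=Sn\delta^p=\frac S{16^pn^{r_p}} .
\]
If the constant in \eqref{eq:range} is large enough relative to $C_1$, then
\begin{equation}\label{eq:E}
 E\ge33\,\delta^{-2\nu/q}\ge33 .
\end{equation}
For orthonormal vectors $e,u_1,\dots,u_n$ and for $t=1,\dots,n$, define
\begin{align*}
 \Psi_t(x)&=-\la u_1,x\ra+\delta\sum_{i=1}^{t-1}
 \sigma\Big(\frac{\la u_i-u_{i+1},x\ra}\delta-2\Big),\\
 W(x)&=\sqrt n\,\big(1-\la e,x\ra+4\sigma(\|x\|-4)\big),\\
 N_t(x)&=W(x)+w\,\sigma\Big(\frac{\Psi_t(x)-W(x)}w\Big),\\
 F_t(x)&=\tfrac12\|x\|^2+\frac EwN_t(x)+E\varphi(x),\qquad
 \varphi(x)=\sqrt{1+\|x\|^4}.
\end{align*}
The hard function is $f=F_n$.

All these functions are smooth and convex. For $N_t$, this holds because
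$(a,b)\mapsto b+w\sigma((a-b)/w)$ is convex and nondecreasing in each argument.
Also $N_t\ge\max\{\Psi_t,W\}$, with equality wherever $|\Psi_t-W|\ge w$.

The coordinates of $\nabla\Psi_t$ in the basis $(u_i)$ lie in $[-1,1]$, and
$\Psi_t(0)=0$. Hence $\|\nabla\Psi_t\|\le\sqrt n$ and
$\Psi_t(x)\le\sqrt n\|x\|$. This gives
\[
 W(x)-\Psi_t(x)\ge\sqrt n\,\big(1-2\|x\|+4\max\{\|x\|-4,0\}\big),
\]
and therefore
\begin{equation}\label{eq:mask}
 N_t=W\quad\text{near every $x$ with $\|x\|\le1/4$ or $\|x\|\ge8$.}
\end{equation}
In particular, $N_n$ is affine on the ball of radius $1/4$.

We have $\nabla^2\varphi(0)=0$ and
$\nabla^2\varphi(x)\succeq2\|x\|^2(1+\|x\|^4)^{-1/2}I$. Consequently,
\begin{equation}\label{eq:curv}
 \nabla^2f(0)=I,\qquad\nabla^2f\succeq I,\qquad
 \nabla^2f(x)\succeq\frac E{33}I\quad\text{if }\|x\|\ge\frac18 .
\end{equation}

\paragraph{Euclidean derivative bounds.}
The derivatives of $\varphi$ of orders $2,3,4$ are bounded. Indeed, $\varphi$ is
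the restriction to $s=1$ of $\sqrt{s^4+\|x\|^4}$, which is homogeneous of degree
two and smooth away from the origin. The derivatives of $\sigma(\|x\|-4)$ of
orders $1,\dots,4$ are also bounded, since this function vanishes for
$\|x\|\le3$. The bounds do not depend on $d$, because a directional derivative of
a radial function involves only a plane.

Next, $\sum_i|\la u_i-u_{i+1},h\ra|^j\le(2\|h\|)^j$ for $j\ge2$. Since
$\sqrt n\le1/\delta$, each $Y\in\{\Psi_n,W,\Psi_n-W\}$ therefore satisfies
\[
 \|\nabla Y\|\le C\sqrt n,\qquad\|\nabla^jY\|\le C\delta^{1-j}\quad(j=2,3,4).
\]
Let $Y=\Psi_n-W$ and $j\in\{2,3,4\}$. By the chain rule, the $j$-th derivative of
$w\sigma(Y/w)$ along a unit vector $h$ is a sum of a bounded number of terms
\[
 w^{1-m}\sigma^{(m)}(Y/w)\prod_{i=1}^m\nabla^{j_i}Y[h]^{j_i},
 \qquad j_i\ge1,\quad j_1+\dots+j_m=j .
\]
The term with $m=1$ is at most $C\delta^{1-j}$ in absolute value. A term with
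$m\ge2$ is at most
\[
 C(n\delta)^{1-m}n^{m/2}\delta^{m-j}=Cn^{1-m/2}\delta^{1-j}\le C\delta^{1-j}.
\]
Thus $\|\nabla^jN_n\|\le C\delta^{1-j}$ for $j=2,3,4$.

\paragraph{Membership in the class.}
Recall that $E/w=S\delta^{p-1}$ and $E\le S$. The derivative bounds of orders $p$
and $p+1$ give
\begin{align*}
 \tfrac Ew\|\nabla^pN_n(y)-\nabla^pN_n(x)\|&\le CS\min\{1,\|y-x\|/\delta\},\\
 E\|\nabla^p\varphi(y)-\nabla^p\varphi(x)\|&\le CS\min\{1,\|y-x\|\}.
\end{align*}
If $\|x\|\le1/8$ and $\|y-x\|\le1/8$, the first difference is zero by
\eqref{eq:mask}. Since $\min\{1,s\}\le s^\nu$, we conclude that
\[
 \|\nabla^pf(y)-\nabla^pf(x)\|\le CS\|y-x\|^\nu\cdot
 \begin{cases}1,&\|x\|\le1/8,\\ \delta^{-\nu},&\|x\|>1/8.\end{cases}
\]
If $\nabla^2f(x)\succeq\beta I$, then passing to the local norm at $x$ on both
sides multiplies the constant by at most $\beta^{-q/2}$. By \eqref{eq:curv} and
\eqref{eq:E}, we can take $\beta=1$ in the first case and $\beta=\delta^{-2\nu/q}$
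in the second. So \eqref{eq:holder} holds with constant $CS$, where $C$ does not
depend on $C_1$. We choose $C_1=C$ and obtain $f\in\mathcal F_{p,\nu}(M)$.

\paragraph{Level set and gap.}
For $\|x\|\ge8$ we have $N_n(x)\ge\sqrt n(3\|x\|-15)>\sqrt n=N_n(0)$, and so
$f(x)>f(0)>0$. Together with $\nabla^2f(0)=I$, this proves the inclusion claimed
for $\mathcal Q$.

Let $\bar x=2e+n^{-1/2}\sum_iu_i$. Then $\|\bar x\|^2=5$, $\Psi_n(\bar x)=-16w$
and $W(\bar x)=-\sqrt n\le-17w$. Thus $N_n(\bar x)=-16w$, and
\[
 f_*\le\tfrac52+E(\sqrt{26}-16)\le-9E .
\]
On the other hand, $\sigma(t)\ge t$ gives $\Psi_n(x)\ge-\la u_n,x\ra-2(n-1)\delta$.
If $\la u_n,x\ra\le\delta$, then $N_n(x)\ge-2w$ and $f(x)\ge-E$. Hence
\begin{equation}\label{eq:gap}
 f(x)-f_*\ge8E\qquad\text{whenever $\|x\|>8$ or $\la u_n,x\ra\le\delta$.}
\end{equation}

\paragraph{Information available to the method.}
Fix $e$, and draw $(u_1,\dots,u_n)$ uniformly among the orthonormal frames in
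$e^\perp$. Fix the random seed of the method. Consider the simulated run in which
the $t$-th query $x_t$ is answered using $F_t$, and call its output $x_n$. The
function $F_t$ depends only on $u_1,\dots,u_t$. Therefore $x_t$ depends only on
$u_1,\dots,u_{t-1}$.

Given those vectors, each $u_j$ with $j\ge t$ is uniform on the unit sphere of a
subspace of dimension $d-t$. Markov's inequality gives
\[
 \Pr\big(\|x_t\|\le8\text{ and }|\la u_j,x_t\ra|\ge\delta/2\big)
 \le\frac{256}{\delta^2(d-n)}=\frac{2^{16}n^3}{d-n}.
\]
Let $d\ge n+2^{17}n^5$. Then, with probability at least $1/2$, none of these
events occurs for $1\le t\le j\le n$.

In that case $F_t=f$ near $x_t$ for every $t$. If $\|x_t\|>8$, this follows from
\eqref{eq:mask}. Otherwise, the terms of $\Psi_n$ with $i\ge t$ have arguments
below $-1$ at $x_t$, so they vanish nearby. By induction, the simulated run
coincides with the true run on $f$. Its output satisfies the condition in
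\eqref{eq:gap}.

Averaging over the seed, we find a fixed frame for which $f(\hat x)-f_*\ge8E$ with
probability at least $1/2$. Finally, $8E\ge cM\bar R^q/k^{r_p}$. \qed

\section{Analysis of stepsize schedules}

\subsection{Proof of Lemma~\ref{le:growth}}
Assume that $x\ne x^*$. Set $\psi(t)=f(x^*+t(x-x^*))$, $\rho=\|x-x^*\|_x$ and
$g=\|\nabla f(x)\|_x^*$. Then $\psi''(1)=\rho^2$ and $\Delta\le\psi'(1)\le g\rho$.

Since $\Delta=\int_0^1(1-t)\psi''(t)\,dt$, some $t_0\in[0,1]$ satisfies
$b:=\psi''(t_0)\le2\Delta$. At the point $x^*+t_0(x-x^*)$, the vector $x-x^*$ has
local norm $\sqrt b$. We apply Lemma~\ref{le:freeze} and \eqref{eq:holder} at this
point and obtain
\[
 |\psi'''(t)|\le2b^{3/2}+b^{q/2}\qquad\text{for all }t\in[0,1].
\]
Let $L=12\max\{\Delta,\Delta^{q/2}\}$, so that $L\ge b+2b^{3/2}+b^{q/2}$. Then
$\rho^2\le L$, and $|\psi'''|\le L$ on $[0,1]$.

If $\Delta\le1$, this gives $g\ge\Delta/\rho\ge\sqrt{\Delta/12}$. If $\Delta\ge1$,
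we use
\[
 \psi'(1)=\int_0^1\psi''(1-s)\,ds\ge\int_0^{\rho^2/L}(\rho^2-Ls)\,ds
 =\frac{\rho^4}{2L}.
\]
It follows that
$g\ge\psi'(1)/\rho\ge\psi'(1)^{3/4}(2L)^{-1/4}\ge24^{-1/4}\Delta^{(6-q)/8}$. \qed

\subsection{Proof of Theorem~\ref{th:rn}}
Replacing $f$ by $\kappa^2f$ leaves the iterates unchanged, so we assume that
$M=1$.

\paragraph{One step.}
Let $g=g_k$, and let $\rho=\alpha_kg$ be the local length of the \RN{} step. Then
\[
 \rho\le g,\qquad\rho^{q-1}\le g/9,\qquad\rho\ge\tfrac16\min\{g,g^{1/(q-1)}\}.
\]
Since $q\ge3$, we also have $\rho^2\le\max\{\rho,\rho^{q-1}\}\le g$. Taylor's
formula, Lemma~\ref{le:freeze} and \eqref{eq:holder} give
\begin{equation}\label{eq:descent}
 f_k-f_{k+1}\ge\rho g-\frac{\rho^2}2-\frac{\rho^3}3-\frac{\rho^q}6
 \ge\frac{\rho g}7\ge\frac1{42}\min\{g^2,g^{q/(q-1)}\}.
\end{equation}
An exact linesearch decreases $f$ at least as much, so \eqref{eq:descent} holds
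for both methods.

If $f_k\le1$, Lemma~\ref{le:growth} gives $g\ge\sqrt{f_k}/4$. Then
\eqref{eq:descent} yields $f_{k+1}\le(1-\frac1{672})f_k$.

If $f_k\ge1$, Lemma~\ref{le:growth} gives $g\ge f_k^{(6-q)/8}/4\ge1/4$, and
convexity gives $g\ge f_k/D$. Hence
\[
 f_k-f_{k+1}\ge c\max\{f_k/D,\ f_k^{(6-q)/8}\}^{q/(q-1)} .
\]

\paragraph{Counting the steps.}
Let $\tau\ge1$. The steps with $f_k\in[\tau,2\tau)$ decrease $f$ by at most $2\tau$
in total. Their number is therefore at most
\begin{equation}\label{eq:count}
 C\min\big\{(D^q/\tau)^{1/(q-1)},\ \tau^a\big\},\qquad
 a=1-\frac{q(6-q)}{8(q-1)}=\frac{(q+4)(q-2)}{8(q-1)}\ge\frac7{16}.
\end{equation}
Let $k_0$ be the number of indices with $f_k\ge1$. We sum \eqref{eq:count} over
$\tau=1,2,4,\dots$ with $\tau\le f_0$. Both terms form geometric sequences, and
they are equal at $\tau=D^{8/(q+2)}$. This gives
$k_0\le C\min\{D^{8a/(q+2)},f_0^a\}$, which proves the second claim.

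For the first claim, let $m=\lfloor k/2\rfloor$. If $f_m<1$, the linear rate gives
$f_k\le f_0e^{-k/1344}$. Otherwise, summing \eqref{eq:count} over
$\tau=f_m,2f_m,4f_m,\dots$ gives $m+1\le C(D^q/f_m)^{1/(q-1)}$. Hence
$f_k\le f_m\le CD^q/k^{q-1}$. \qed

\subsection{Proof of Proposition~\ref{pr:safe}}
Run the rule on $f(x)=x^2/2$ from $x^0=D/2$. The level set then has diameter $D$.
Suppose that $x^0\ge\dots\ge x^t>0$. Since $f$ does not increase, the next step
$s=x^t-x^{t+1}$ is nonnegative. If $s>0$, take $\sigma$ from the proof of
Theorem~\ref{th:lower} and set
\[
 \tilde f(x)=\frac{x^2}2+c_1Ms^q\,\sigma\Big(\frac{4(x^t-x)}s-2\Big).
\]
Then $\tilde f''\ge1$, and
\[
 |\tilde f^{(p)}(y)-\tilde f^{(p)}(x)|\le Cc_1Ms^\nu\min\{1,|y-x|/s\}.
\]
For a small absolute constant $c_1$, we thus have
$\tilde f\in\mathcal F_{p,\nu}(M)$.

The functions $f$ and $\tilde f$ agree near $x^0,\dots,x^t$, so the rule takes the
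same step on both. Therefore
\[
 0\ge\tilde f(x^{t+1})-\tilde f(x^t)\ge-sD/2+2c_1Ms^q,
\]
that is, $s\le\bar s:=(D/(4c_1M))^{1/(q-1)}$.

Choose $D$ so that $4c_1MD^{q-2}=(4k)^{q-1}$, which means $k\bar s=D/4$. By
induction $x^k\ge D/4$, and so
\[
 f_k\ge\frac{D^2}{32}=\frac{c_1MD^q}{8(4k)^{q-1}}.
\]
This is the claimed bound. \qed

\end{document}
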